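# SWITCHING THROUGH SEVERAL STOCKS AT THE ULTIMATE MAXIMUM

Claude

*Autonomous unpublished manuscript*

Let the prices of $n$ assets be geometric Brownian motions whose pairwise ratios all have the same positive volatility. An investor passes through the assets in a prescribed order, switching at stopping times $\tau_1\le\dots\le\tau_{n-1}\le T$. Writing $W(\tau)$ for her final wealth and $M_T$ for the largest wealth attainable in this way with hindsight, we solve the optimal prediction problem

$$V=\sup_\tau \mathsf E\left(\frac{W(\tau)}{M_T}\right).$$

For all drifts and horizons it is optimal to move at once to an asset with the largest logarithmic growth rate and stay there. The same rule maximizes the expectation of every nondecreasing convex function of $\log(W(\tau)/M_T)$, also when the maximum is replaced by a power mean of positive order. This gives sharp inequalities for nonanticipating paths in Brownian last passage percolation and in the O'Connell–Yor polymer. We express $V$ through the largest eigenvalue of a Gaussian Hermitian matrix. Conversely, for $n\ge3$ and ratios of positive volatility, equality of these volatilities is necessary for every drift to admit a buy-and-hold strategy that attains $V$ at all horizons.

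**1. Introduction.** Consider an investor who may move her money along a list of assets, in one direction only. She may skip assets, but she cannot return to one that she has passed. At time $T$ her result is compared with that of the best switching dates. If the list consists of one stock followed by cash, she is trying to sell the stock at its ultimate maximum. With a longer list she has to predict several dates, and the best choice of each depends on the others.

Let $Z^i_t=\exp(X^i_t)$ for $1\le i\le n$, where $n\ge2$ and $X$ is a Brownian motion in $\mathbb R^n$ started at zero, with drift $\lambda$ and a possibly singular covariance matrix. We call $\lambda_i$ the *growth rate* of asset $i$. A *schedule* $\mathbf t$ is a sequence $0=t_0\le t_1\le\dots\le t_n=T$. Set

$$W(\mathbf t)=\prod_{i=1}^n\frac{Z^i_{t_i}}{Z^i_{t_{i-1}}},\qquad M_T=\max_{\mathbf t}W(\mathbf t).\tag{1.1}$$

A *strategy* $\tau$ is a schedule made of stopping times of the right-continuous filtration generated by $X$. The problem is

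$$V=\sup_\tau\mathsf E\left(\frac{W(\tau)}{M_T}\right).\tag{1.2}$$

To *hold asset $k$* means to take $\tau_{k-1}=0$ and $\tau_k=T$. Let $d_{ij}$ denote the standard deviation of $X^i_1-X^j_1$. Our main assumption is that, for some $\sigma>0$,

$$d_{ij}^2=2\sigma^2\qquad\text{for all }i\ne j.\tag{1.3}$$

This holds, for example, when the log-prices consist of a common market factor and independent noises of equal volatility. For $n=2$ it says only that the price ratio is not deterministic.

Optimal prediction of the Brownian maximum was initiated in [11]. For one stock and cash, problem (1.2) was solved by Shiryaev, Xu and Zhou [21] and du Toit and Peskir [9]. The optimal rule is "bang–bang": sell at once if the growth rate is negative, and wait until $T$ if it is positive. Allaart [1, 2] extended this to convex rewards and to a class of Lévy processes. Dai and Zhong [7] treated the ultimate average, and Yam, Yung and Zhou [23] considered further benchmarks. For jumps, regime switching and default see [3, 15, 18]. These papers concern one risky asset and one stopping time, and we know of no earlier solution of (1.2) for any $n\ge3$.

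We prove that under (1.3) it is optimal to hold an asset with the largest growth rate, wherever it stands in the list and whatever the other growth rates are (Theorem 1). The value is a random matrix expectation (Theorem 2). If one growth rate $\lambda_k$ exceeds all the others, then

$$\lim_{T\to\infty}V=\prod_{i\ne k}\frac{\lambda_k-\lambda_i}{\lambda_k-\lambda_i+\sigma^2}.\tag{1.4}$$

When $n\ge3$ and all $d_{ij}$ with $i\neq j$ are positive, (1.3) is also necessary for a bang–bang rule that covers all drifts and does not depend on the horizon (Theorem 3).

When $X$ is a standard Brownian motion, $\log M_T$ is the Brownian last passage time of Glynn and Whitt [10]. It has the law of the largest eigenvalue $\eta_1$ of a GUE matrix $H$ with entries of variance $T$ [4, 12]. In this case our results say that

$$\log M_T-\log W(\tau)\ \le_{\rm cx}\ \eta_1-H_{11}\tag{1.5}$$

for every nonanticipating path $\tau$, where $\le_{\rm cx}$ is the convex order. Every straight path gives equality in law.

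The difficulty for $n\ge3$ is that the benchmark depends on all the assets, including those which the investor has passed or will never use. The problem therefore does not split into two-asset problems. We take from [9] the idea of comparing a market with one in which two drifts are interchanged, and from [1] the use of convexity. The Brownian Burke theorem [17, 19] makes such an interchange possible without changing the benchmark and without looking ahead. The new step is an inequality, (3.8) below, which shows that the investor does not lose when the larger drift is moved forward, provided that the assets behind it are already sorted. We then sort the whole list.

**2. Formulation of the problem.** We work with a family of benchmarks. For $0<\beta<\infty$ let

$$M^{(\beta)}_T=\left(\frac{(n-1)!}{T^{n-1}}\int_{0\le t_1\le\dots\le t_{n-1}\le T}W(\mathbf t)^\beta\,dt_1\cdots dt_{n-1}\right)^{1/\beta},$$

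and let $M_T^{(\infty)}=M_T$. Thus $M_T^{(1)}$ is the wealth obtained by spreading the initial capital uniformly over all schedules. For standard $X$ the integral is the partition function of the O'Connell–Yor polymer [19]. Our aim is the inequality

$$\mathsf E\,\varphi\left(\log\frac{M_T^{(\beta)}}{W(\tau)}\right)\le \mathsf E\,\varphi\left(\log\frac{M_T^{(\beta)}}{Z^k_T}\right)\qquad\text{when }\lambda_k=\max_i\lambda_i,\tag{2.1}$$

for nonincreasing convex $\varphi:\mathbb R\to\mathbb R$. Both logarithms are bounded in absolute value by the integrable variable $4\sum_i\max_{t\le T}|X^i_t|$. Both expectations are therefore defined in $(-\infty,\infty]$.

We first introduce a state variable. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. For a continuous path $x$ in $\mathbb R^n$ with $x_0=0$, and for $y\in\mathbb R^n$, define $y(t)$ recursively by $y_0(t)\equiv0$ and

$$y_i(t)=e^{x^i_t}\left(y_i+\int_0^te^{-x^i_s}y_{i-1}(s)\,ds\right),\qquad 1\le i\le n.\tag{2.2}$$

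Put $N_t(y;x)=y_n(t)$. This is a linear function of $y$ with nonnegative coefficients, which are positive for $t>0$. We have

$$N_{s+t}(y;x)=N_t\big(y(s);\,x_{s+\cdot}-x_s\big).\tag{2.3}$$

Iterating (2.2) shows that $N_T(e_1;x)$ is the integral of $W(\mathbf t)$ over all schedules, when the log-prices are $x$.

Let $\mathsf P_\nu$ be the law of Brownian motion in $\mathbb R^n$ with drift $\nu$ and identity covariance. Fix $\kappa\in\mathbb R$, let $f(r)=(\kappa-r)^+$, and define

$$J^\nu(\tau)=\mathsf E_\nu f\left(\log\frac{N_T(e_1;x)}{W(\tau)}\right),\qquad U(\nu)=\sup_\tau J^\nu(\tau),$$

$$G^\nu_i(t,y)=\mathsf E_\nu f\big(\log N_t(y;x)-x^i_t\big),\qquad y\in[0,\infty)^n\setminus\{0\}.$$

Here strategies are regarded as functionals of the path $x$, and $f(-\infty)=\infty$. The function $G_i^\nu$ is nonincreasing in each coordinate of $y$.

Suppose that a strategy has wealth $w$ at a stopping time $\theta\le T$ and stays in asset $i$ from then on. By (2.3), linearity and the strong Markov property,

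$$J^\nu(\tau)=\mathsf E_\nu\, G^\nu_i\big(T-\theta,\ y(\theta)/w\big),\tag{2.4}$$

where $y(\cdot)$ starts from $e_1$. In particular, $G_k^\nu(T,e_1)$ is the reward for holding asset $k$.

LEMMA 1. *Suppose that, for all $T>0$, $\kappa\in\mathbb R$ and $\nu\in\mathbb R^n$,*

$$U(\nu)=G_k^\nu(T,e_1)\qquad\text{when }\nu_k=\max_i\nu_i.\tag{2.5}$$

*Then, under (1.3), inequality (2.1) holds for all $\beta\in(0,\infty]$, all nonincreasing convex $\varphi$ and all strategies $\tau$.*

PROOF. The ratios $W(\mathbf t)/W(\mathbf t')$ depend only on the differences $X^i-X^n$. The process $X^n$ is the sum of a linear function of these differences and a process independent of them. Conditioning on the latter, we may restrict attention to strategies adapted to the differences. By polarization, (1.3) determines the covariance of the differences. We may therefore assume that the $X^i$ are independent, each with volatility $\sigma$.

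For $\beta<\infty$ the process $x_s=\beta X_{s/(\beta\sigma)^2}$ has law $\mathsf P_\nu$ with $\nu=\lambda/(\beta\sigma^2)$. After this change of scale, $\beta\log(M_T^{(\beta)}/W(\tau))$ differs by a constant from the argument of $f$ in $J^\nu$, with horizon $(\beta\sigma)^2T$. Hence (2.5) gives (2.1) for all functions $\varphi(r)=(\kappa-r)^+$. Since $W$ is continuous, $M_T^{(\beta)}\to M_T$ as $\beta\to\infty$, and dominated convergence covers $\beta=\infty$.

Subtracting $\kappa$ and letting $\kappa\to\infty$ gives (2.1) for $\varphi(r)=-r$. Every nonincreasing convex function is an increasing limit of maxima of finitely many nonincreasing affine functions. Each such maximum is a constant plus a nonnegative combination of $-r$ and functions $(\kappa-r)^+$. Monotone convergence finishes the proof. □

**3. Two adjacent assets.** Fix $j\in\{1,\dots,n-1\}$, and let $\nu'$ denote $\nu$ with coordinates $j$ and $j+1$ interchanged. For a path $x$ put

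$$D_s=x^j_s-x^{j+1}_s,\qquad A_s=\int_0^se^{D_r}\,dr,\qquad\rho_s=A_se^{-D_s/2}.$$

For $t>0$ and $c>-1/A_t$, define the path $\Gamma_cx$ on $[0,t]$ by

$$(\Gamma_cx)^j=x^j-\log(1+cA),\qquad(\Gamma_cx)^{j+1}=x^{j+1}+\log(1+cA),\tag{3.1}$$

leaving the other coordinates unchanged. For $c\ge0$ this is a nonanticipating transformation of paths on $[0,\infty)$.

These transformations appear in [8, 17], and their action on triangular systems such as (2.2) is familiar from [6]. Lemmas 2 and 3 restate known facts in the form that we need.

LEMMA 2. *Let $c_s=ce^{D_s}/(1+cA_s)$. If $y(\cdot)$ solves (2.2) for the path $x$, then*

$$\tilde y(s)=y(s)-c_s\,y_{j+1}(s)\,e_j\tag{3.2}$$

*solves it for the path $\tilde x=\Gamma_cx$, with initial value $\tilde y(0)$. Consequently,*

$$N_t(y;\Gamma_cx)=N_t(y+c\,y_{j+1}e_j;\,x).\tag{3.3}$$

PROOF. In terms of $u_i(s)=e^{-x^i_s}y_i(s)$, the system reads $\dot u_1=0$ and $\dot u_i=e^{x^{i-1}-x^i}u_{i-1}$ for $i\ge2$. Let $g=1+cA$, so that $\dot g=ce^D$. The functions $\tilde u_i=e^{-\tilde x^i}\tilde y_i$ are

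$$\tilde u_j=gu_j-cu_{j+1},\qquad\tilde u_{j+1}=u_{j+1}/g,$$

with $\tilde u_i=u_i$ otherwise. Since $\dot u_{j+1}=e^Du_j$, the derivative of $\tilde u_j$ is $g\dot u_j$, and that of $\tilde u_{j+1}$ is $e^Dg^{-2}\tilde u_j$. These are equations $j$ and $j+1$ for $\tilde x$. Equation $j+2$, if present, holds because $\tilde y_{j+1}=y_{j+1}$. The other equations are unchanged.

For (3.3), start $y(\cdot)$ from $y+cy_{j+1}e_j$. Then $\tilde y(0)=y$, and $\tilde y_n(t)=y_n(t)$ since $j<n$. □

For fixed $t>0$ we split the path on $[0,t]$ into

$$\mathcal O=\Big((x^i_s)_{i\ne j,j+1},\ x^j_s+x^{j+1}_s,\ \rho_s\Big)_{s\le t}\qquad\text{and}\qquad\xi=D_t/2.$$

The map $\Gamma_c$ replaces $A$ by $A/(1+cA)$. It therefore preserves $\mathcal O$, and it replaces $\xi$ by $\xi-\log(1+cA_t)$. The latter is a decreasing bijection from $c\in(-1/A_t,\infty)$ onto $\mathbb R$. Moreover,

$$\frac1{A_s}=\frac{e^{-\xi}}{\rho_t}+\int_s^t\frac{dr}{\rho_r^2},\qquad0<s\le t,$$

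so the path is a measurable function of $(\mathcal O,\xi)$. Thus the paths with a given value of $\mathcal O$ form a single family $\{\Gamma_cx\}$, parametrized by $\xi$.

For $y\in[0,\infty)^n\setminus\{0\}$ we may now write

$$\log N_t(y;x)-\tfrac12\big(x^j_t+x^{j+1}_t\big)=\Lambda_{\mathcal O}(\xi).\tag{3.4}$$

The right-hand side of (3.3) is nondecreasing in $c$. It follows that *$\Lambda_{\mathcal O}$ is nonincreasing, and is constant when $y_{j+1}=0$.*

We use one theorem of Matsumoto and Yor [16, Proposition 1.7]; see also [13, Section 3.2]. Let $B$ be a standard real Brownian motion, and let $Q_s=e^{-B_s}\int_0^se^{2B_r}dr$. Then, given $(Q_s)_{s\le t}$, the variable $B_t$ has density proportional to $\exp(-\cosh(u)/Q_t)$. Part (ii) of the next lemma is the Brownian Burke theorem of [17, 19], which we derive from this formula.

LEMMA 3. (i) *The law of $\mathcal O$ is the same under $\mathsf P_\nu$ and $\mathsf P_{\nu'}$. Under $\mathsf P_\nu$, the conditional density of $\xi$ given $\mathcal O$ is proportional to*

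$$\exp\big((\nu_j-\nu_{j+1})u-2\cosh(u)/\rho_t\big).\tag{3.5}$$

(ii) *Suppose that $\delta=\nu_{j+1}-\nu_j>0$. Let $x'$ have law $\mathsf P_{\nu'}$, and let $\gamma$ be independent of $x'$, with the gamma density proportional to $g^{\delta-1}e^{-g}$ on $(0,\infty)$. Put*

$$x=\Gamma_\gamma x',\qquad\gamma_s=\frac{\gamma e^{D'_s}}{1+\gamma A'_s},\tag{3.6}$$

*where $D'$ and $A'$ are computed from $x'$. Then $x$ has law $\mathsf P_\nu$. For every bounded stopping time $\theta$ of the right-continuous filtration $(\mathcal F_s^x)$ of $x$, the variable $\gamma_\theta$ is independent of $\mathcal F^x_\theta$ and has the law of $\gamma$.*

PROOF. (i) Under $\mathsf P_0$ the process $B_s=D_{2s}/2$ is a standard Brownian motion, with $Q_s=\rho_{2s}/2$. It is independent of $x^j+x^{j+1}$ and of the remaining coordinates. This gives (3.5) for $\nu=0$.

On $[0,t]$, the density of $\mathsf P_\nu$ with respect to $\mathsf P_0$ is $e^{(\nu_j-\nu_{j+1})\xi}$ times a function of $\mathcal O$ that is the same for $\nu$ and $\nu'$. This proves (3.5) in general. It also proves the first assertion, because the conditional law of $\xi$ under $\mathsf P_0$ is symmetric.

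(ii) Fix $t>0$ and condition on $\mathcal O$, which is common to $x$ and $x'$. Write $\rho=\rho_t$ and $b=1/A'_t=e^{-\xi'}/\rho$. By (3.5), the pair $(b,\gamma)$ has conditional density proportional to

$$b^{-\delta-1}\gamma^{\delta-1}\exp\big(-b-\gamma-1/(\rho^2b)\big).$$

The variables $a=1/A_t$ and $g=\gamma_t$ satisfy

$$a=b+\gamma,\qquad g=\frac{\gamma}{\rho^2ab}=\frac1{\rho^2}\Big(\frac1b-\frac1a\Big).$$

This is a bijection of $(0,\infty)^2$, and $|\partial(b,\gamma)/\partial(a,g)|=\rho^2b^2$. Hence $(a,g)$ has conditional density proportional to

$$a^{\delta-1}\exp\big(-a-1/(\rho^2a)\big)\cdot g^{\delta-1}e^{-g}.$$

The first factor gives the conditional law of $1/A_t$ under $\mathsf P_\nu$. Together with (i), this shows that $x$ has law $\mathsf P_\nu$ on $[0,t]$. It also shows that $\gamma_t$ has the law of $\gamma$ and is independent of $(x_s)_{s\le t}$.

Finally, let $\theta_m=2^{-m}(\lfloor2^m\theta\rfloor+1)$ and $E\in\mathcal F^x_\theta$. Each event $E\cap\{\theta_m=t\}$ is determined by $(x_s)_{s\le t}$. Summing over the possible values of $t$ gives

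$$\mathsf E\big(1_E\,h(\gamma_{\theta_m})\big)=\mathsf P(E)\,\mathsf Eh(\gamma)$$

for bounded continuous $h$. Now let $m\to\infty$ and use the continuity of $s\mapsto\gamma_s$. □

Convexity enters through the following form of the classical Hoeffding–Fréchet rearrangement inequality.

LEMMA 4. *Let $\Lambda:\mathbb R\to\mathbb R$ be nonincreasing. Let $\xi$ and $\zeta$ be real random variables, with any joint law, such that $\zeta$ is stochastically no larger than $\xi$. Then*

$$\mathsf Ef(\Lambda(\xi)+\xi)\le\mathsf Ef(\Lambda(\xi)+\zeta).$$

PROOF. Since $f(p+q)$ is the length of the interval $\{u:q<u<\kappa-p\}$, we have

$$\begin{aligned}\mathsf Ef(\Lambda(\xi)+\zeta)&=\int_{\mathbb R}\mathsf P\big(\zeta<u,\ \Lambda(\xi)<\kappa-u\big)\,du\\&\ge\int_{\mathbb R}\Big(\mathsf P(\xi<u)+\mathsf P(\Lambda(\xi)<\kappa-u)-1\Big)^+du.\end{aligned}$$

The sets $\{v:v<u\}$ and $\{v:\Lambda(v)<\kappa-u\}$ are either disjoint or cover $\mathbb R$. Thus equality holds when $\zeta=\xi$. □

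We can now compare the rewards for holding adjacent assets. Parts (i) and (ii) below play the roles of inequalities (4.9) and (4.28) in [9].

LEMMA 5. *Let $t\ge0$ and $y\in[0,\infty)^n\setminus\{0\}$.*

(i) *If $\nu_j\ge\nu_{j+1}$, then*

$$G^\nu_{j+1}(t,y)\le G^\nu_j(t,y).\tag{3.7}$$

(ii) *If $\nu_j<\nu_{j+1}$ and $\gamma$ is as in Lemma 3, then*

$$G^\nu_{j+1}(t,y)\le\mathsf E\,G^{\nu'}_j\big(t,\ y+\gamma y_{j+1}e_j\big).\tag{3.8}$$

(iii) *For every $\nu$ and $i$, with $i'$ the image of $i$ under the interchange of $j$ and $j+1$,*

$$G_i^\nu(t,e_1)=G^{\nu'}_{i'}(t,e_1).\tag{3.9}$$

PROOF. For $t=0$ all three are equalities, since $N_0(y;x)=y_n$ and $j<n$. Let $t>0$. By (3.4),

$$G^\nu_j(t,y)=\mathsf E_\nu f(\Lambda_{\mathcal O}(\xi)-\xi),\qquad G^\nu_{j+1}(t,y)=\mathsf E_\nu f(\Lambda_{\mathcal O}(\xi)+\xi).$$

(i) By (3.5), given $\mathcal O$, the variable $-\xi$ is stochastically no larger than $\xi$. Apply Lemma 4 conditionally on $\mathcal O$, with $\zeta=-\xi$.

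(ii) Use the coupling (3.6). By the independence of $\gamma$ and $x'$, and then by (3.3), the right-hand side of (3.8) equals

$$\mathsf Ef\big(\log N_t(y;x)-x'^{\,j}_t\big)=\mathsf Ef\big(\Lambda_{\mathcal O}(\xi)-\xi'\big).$$

By Lemma 3, the variables $-\xi'$ and $\xi$ have the same conditional law given $\mathcal O$. Apply Lemma 4 with $\zeta=-\xi'$.

(iii) For $y=e_1$ we have $y_{j+1}=0$, so $N_t(e_1;x)$ is a function of $\mathcal O$. By Lemma 3(i), the law of $(\mathcal O,\xi)$ under $\mathsf P_\nu$ is that of $(\mathcal O,-\xi)$ under $\mathsf P_{\nu'}$. Changing the sign of $\xi$ with $\mathcal O$ fixed interchanges $x^j_t$ and $x^{j+1}_t$, and preserves the other coordinates of $x_t$. □

**4. The optimal strategy.** This section contains the main result.

THEOREM 1. *Assume (1.3), let $T>0$, and let $\lambda_k=\max_i\lambda_i$. Then (2.1) holds for every $\beta\in(0,\infty]$, every nonincreasing convex $\varphi$ and every strategy $\tau$. In particular,*

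$$\mathsf E\left(\frac{W(\tau)}{M_T}\right)\le\mathsf E\left(\frac{Z^k_T}{M_T}\right),\tag{4.1}$$

*so that holding asset $k$ is optimal in (1.2). Every optimal strategy in (1.2) almost surely spends no time in assets with $\lambda_i<\lambda_k$. The optimal strategy is therefore unique when only one asset has the largest growth rate.*

PROOF. The first three steps establish (2.5).

1. *A sorted end of the list.* Suppose that $\nu_m\ge\nu_{m+1}\ge\dots\ge\nu_n$. We claim that replacing $\tau_m,\dots,\tau_{n-1}$ by $T$ does not decrease $J^\nu(\tau)$.

Let $m\le i<n$, and suppose that $\tau_{i+1}=T$. Put $\theta=\tau_i$, and let $w$ be the wealth at time $\theta$. The strategy stays in asset $i+1$ after $\theta$. If $\tau_i$ is replaced by $T$, the new strategy has the same wealth at $\theta$ and stays in asset $i$ afterwards. By (2.4) and (3.7), its reward is at least as large. Applying this for $i=n-1,n-2,\dots,m$ proves the claim.

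2. *One interchange.* Suppose that

$$\nu_j<\nu_{j+1}\qquad\text{and}\qquad\nu_{j+1}\ge\nu_{j+2}\ge\dots\ge\nu_n.\tag{4.2}$$

We claim that $U(\nu)\le U(\nu')$. By Step 1, it suffices to bound $J^\nu(\tau)$ for strategies with $\tau_{j+1}=T$.

Construct the two markets together by $x=\Gamma_\gamma x'$, as in (3.6), and put $\theta=\tau_j(x)$. In the market $x'$, use the switching times

$$\tau'_i=\tau_i(x)\quad(i<j),\qquad\tau'_i=T\quad(i\ge j).$$

Thus the second investor computes the prices $x$ from her own observations, copies the first investor as far as asset $j$, and then stays there. For each fixed value of $\gamma$ this is a strategy in the market $x'$, because $\Gamma_\gamma$ is nonanticipating. Since $\gamma$ is independent of $x'$, the expected reward of $\tau'$ is at most $U(\nu')$.

Let $w$ and $w'$ be the wealths of the two investors at time $\theta$. Until then they hold the same assets, all of index at most $j$. The coordinates of $x$ and $x'$ below $j$ agree, and $x'^{\,j}-x^j$ is increasing. Hence

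$$w'\ge w.\tag{4.3}$$

Let $y(\cdot)$ and $y'(\cdot)$ solve (2.2) for $x$ and $x'$, both starting from $e_1$. The transformation (3.2) fixes this initial value and does not change coordinate $j+1$. Lemma 2 therefore gives

$$y'(s)=y(s)+\gamma_s\,y_{j+1}(s)\,e_j.\tag{4.4}$$

The variables $\theta$, $w$ and $y(\theta)$ are $\mathcal F^x_\theta$-measurable. By Lemma 3, $\gamma_\theta$ is independent of them and has the gamma law used in (3.8). Using (2.4), (3.8), (4.4) and (4.3) in turn, we obtain

$$\begin{aligned}J^\nu(\tau)&=\mathsf E\,G^\nu_{j+1}\big(T-\theta,\ y(\theta)/w\big)\\&\le\mathsf E\,G^{\nu'}_j\big(T-\theta,\ (y(\theta)+\gamma_\theta y_{j+1}(\theta)e_j)/w\big)\\&=\mathsf E\,G^{\nu'}_j\big(T-\theta,\ y'(\theta)/w\big)\\&\le\mathsf E\,G^{\nu'}_j\big(T-\theta,\ y'(\theta)/w'\big).\end{aligned}$$

Now $\theta$ is a stopping time of the right-continuous filtration generated by $\gamma$ and $x'$, and $x'$ is a Brownian motion with drift $\nu'$ in this filtration. As in (2.4), the last line is the expected reward of $\tau'$. Thus $J^\nu(\tau)\le U(\nu')$, as claimed.

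3. *Sorting.* If the sequence $\nu$ is not nonincreasing, let $j$ be the largest index with $\nu_j<\nu_{j+1}$. Then (4.2) holds. Interchanging these two coordinates reduces by one the number of pairs $i<l$ with $\nu_i<\nu_l$. After finitely many such steps we reach the nonincreasing rearrangement $\nu^\downarrow$. If $\nu_k=\max_i\nu_i$, then Step 2, Step 1 with $m=1$, and repeated use of (3.9) give

$$U(\nu)\le U(\nu^\downarrow)=G_1^{\nu^\downarrow}(T,e_1)=G_k^\nu(T,e_1)\le U(\nu).$$

This proves (2.5). Lemma 1 gives (2.1), and the choice $\beta=\infty$, $\varphi(r)=e^{-r}$ gives (4.1).

4. *Uniqueness.* Let $\tau$ be optimal in (1.2). Put $R=\log(M_T/W(\tau))$ and $R_*=\log(M_T/Z_T^k)$. We know that $\mathsf E(\kappa-R)^+\le\mathsf E(\kappa-R_*)^+$ for every $\kappa$. Since

$$e^{-r}=\int_{\mathbb R}(\kappa-r)^+e^{-\kappa}\,d\kappa,$$

optimality and continuity force equality for every $\kappa$. Subtracting $\kappa$ and letting $\kappa\to\infty$ gives $\mathsf ER=\mathsf ER_*$. By optional sampling,

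$$0=\mathsf ER-\mathsf ER_*=\sum_{i=1}^n(\lambda_k-\lambda_i)\,\mathsf E(\tau_i-\tau_{i-1}).\tag{4.5}$$

All the terms are nonnegative, so each of them vanishes. □

REMARK 1 (*One stock*). Take $n=2$ and $Z^2\equiv1$, and let $Z^1$ have drift $\mu$ and volatility $v>0$. Then (1.3) holds, $\lambda_1=\mu-v^2/2$ and $\lambda_2=0$. For $\beta=\infty$ we recover the bang–bang rule of [9, 21] and its convex extension in [1]. For $\beta=1$ the benchmark is the ultimate arithmetic average considered in [7].

REMARK 2 (*Convexity*). When all growth rates are equal, the second equality in (4.5), which holds for every strategy, gives $\mathsf ER=\mathsf ER_*$. Inequality (2.1) then says that $R\le_{\rm cx}R_*$. Together with Theorem 2(i) below, this proves (1.5). Convexity of $\varphi$ cannot be dropped from Theorem 1. For $\varphi(r)=-e^r$ a nontrivial stopping boundary appears already when $n=2$ [9, Theorem 1].

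**5. The value.** Let $H$ be an $n\times n$ Hermitian matrix with independent entries on and above the diagonal. Let $H_{ii}$ be normal with mean $\lambda_iT$ and variance $\sigma^2T$. For $i<l$, let the real and imaginary parts of $H_{il}$ be independent centered normal variables of variance $\sigma^2T/2$. Denote the eigenvalues by $\eta_1\ge\dots\ge\eta_n$.

We use two known results. First, when $\lambda=0$ and the $X^i$ are independent with volatility $\sigma$,

$$(\log M_T,X_T^1,\dots,X_T^n)\stackrel{\rm law}=(\eta_1,H_{11},\dots,H_{nn}).\tag{5.1}$$

This joint version of [4, 12] is given in [5, Theorem 1 and equation (9)]. Second, let $p$ be the centered normal density of variance $\sigma^2T$, and let $\Delta(a)=\prod_{i<l}(a_l-a_i)$. If the diagonal entries of $H$ have distinct means $a_1,\dots,a_n$, then the unordered eigenvalues have density

$$\frac{\Delta(u)}{n!\,\Delta(a)}\det\big[p(u_i-a_l)\big]_{i,l=1}^n;\tag{5.2}$$

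see [14].

THEOREM 2. *Assume (1.3), and let $\lambda_k=\max_i\lambda_i$.*

(i) *The variable $\log(M_T/Z^k_T)$ has the law of $\eta_1-H_{kk}$, and $V=\mathsf E\exp(H_{kk}-\eta_1)$. If the growth rates are distinct, then, with $a=T(\lambda+\sigma^2e_k)$,*

$$V=\frac{e^{(\lambda_k+\sigma^2/2)T}}{\Delta(a)}\int_{\mathbb R}e^{-u}\det\left[\int_{-\infty}^ur^{i-1}p(r-a_l)\,dr\right]_{i,l=1}^ndu.\tag{5.3}$$

(ii) *If $\lambda_k>\lambda_i$ for all $i\ne k$, then (1.4) holds.*

(iii) *If all growth rates are equal, then $V\sim\exp(\sigma^2T/2-2\sigma\sqrt{nT})$ as $n\to\infty$, with $\sigma$ and $T$ fixed.*

(iv) *If all growth rates are equal, then $K=\mathsf E\prod_{i\ge2}(\eta_1-\eta_i)^{-1}$ is finite, and*

$$\mathsf P\big(W(\tau)\ge e^{-\varepsilon}M_T\big)\le eK\varepsilon^{n-1}\tag{5.4}$$

*for every strategy $\tau$ and every $\varepsilon>0$. For a strategy that holds one asset, the probability is asymptotic to $K\varepsilon^{n-1}$ as $\varepsilon\downarrow0$.*

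PROOF. 1. *The formula.* As in Lemma 1, we may take the $X^i$ independent. Introducing the drift $\lambda$ tilts the two laws in (5.1) by the same exponential function of the last $n$ coordinates. Hence (5.1) holds for every $\lambda$, and Theorem 1 gives $V=\mathsf Ee^{H_{kk}-\eta_1}$.

Tilting further by $e^{H_{kk}}$ changes the diagonal means to $a$. Writing $\widetilde{\mathsf P}$ for the tilted law, we get

$$V=e^{(\lambda_k+\sigma^2/2)T}\int_{\mathbb R}e^{-u}\,\widetilde{\mathsf P}(\eta_1\le u)\,du.$$

Integrating (5.2) over $(-\infty,u]^n$ by Andréief's identity gives (5.3).

2. *Long horizons.* Let $H'$ be $H$ with row and column $k$ removed, and let $h$ be column $k$ without its diagonal entry. As $T\to\infty$, the matrix $H/T$ converges in probability to $\operatorname{diag}(\lambda)$. With probability tending to one, $\eta_1I-H'$ is therefore invertible, and the Schur complement formula gives

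$$\eta_1-H_{kk}=h^*(\eta_1I-H')^{-1}h.$$

The right-hand side converges in law to $\sum_{i\ne k}\sigma^2E_i/(\lambda_k-\lambda_i)$, where the $E_i$ are independent standard exponential variables. Since $\eta_1-H_{kk}\ge0$, the Laplace transforms at $1$ converge. This is (1.4).

3. *Many assets.* We may take $\lambda=0$. Put $\chi_n=\eta_1-2\sigma\sqrt{nT}$. By [22], $n^{1/6}\chi_n$ converges in law, so $\chi_n\to0$ in probability. The largest eigenvalue is a $\sigma\sqrt T$-Lipschitz function of independent standard normal variables. Gaussian concentration about the median then gives $\sup_n\mathsf Ee^{4|\chi_n|}<\infty$. Hence $e^{-\chi_n}\to1$ in $L^2$, and

$$e^{2\sigma\sqrt{nT}}V=\mathsf E\big(e^{H_{kk}}e^{-\chi_n}\big)\to e^{\sigma^2T/2}.$$

4. *Small errors.* Again take $\lambda=0$. The eigenvalue density is then a Gaussian density times a multiple of $\Delta^2$, so $K<\infty$. By unitary invariance,

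$$\eta_1-H_{kk}=\sum_{i\ge2}(\eta_1-\eta_i)q_i,$$

where $q$ is uniform on the probability simplex and independent of the eigenvalues. Computing the volume of a simplex gives

$$\mathsf P(\eta_1-H_{kk}\le r\mid\eta_1,\dots,\eta_n)\le r^{n-1}\prod_{i\ge2}(\eta_1-\eta_i)^{-1},$$

with equality for $0\le r\le\eta_1-\eta_2$. Dominated convergence proves the last assertion of (iv). With $R$ and $R_*$ as in Section 4, Theorem 1 gives, for $\kappa>\varepsilon$,

$$\mathsf P(R\le\varepsilon)\le\frac{\mathsf E(\kappa-R_*)^+}{\kappa-\varepsilon}\le\frac{K\kappa^n}{n(\kappa-\varepsilon)}.$$

Take $\kappa=n\varepsilon/(n-1)$ and use $(n/(n-1))^{n-1}\le e$ to obtain (5.4). □

**6. Unequal volatilities.** We finish by showing that (1.3) is forced by the form of the solution.

THEOREM 3. *Let $n\ge3$, and fix the covariance of $X$, with $d_{ij}>0$ for all $i\ne j$. The following are equivalent.*

(a) *Condition (1.3) holds.*

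(b) *For every $\lambda\in\mathbb R^n$ there is an asset $k(\lambda)$ such that holding it is optimal in (1.2) for every $T>0$.*

PROOF. Theorem 1 shows that (a) implies (b). Assume (b). Write $Y_t=X_t-\lambda t$ and $R_i(T)=\log(M_T/Z_T^i)\ge0$.

1. *Identifying the asset.* Suppose that $\lambda_k>\lambda_i$ for all $i\ne k$. Then $R_k(T)$ is at most the corresponding quantity for the driftless process $Y$, whose mean is $C\sqrt T$ by scaling. Jensen's inequality gives $\mathsf Ee^{-R_k(T)}\ge e^{-C\sqrt T}$. For $i\ne k$ and $0<\varepsilon<1$,

$$\mathsf Ee^{-R_i(T)}\le\mathsf E\min\big(1,e^{X^i_T-X^k_T}\big)\le\mathsf Ee^{\varepsilon(X^i_T-X^k_T)}.$$

The last expression decays exponentially in $T$ when $\varepsilon$ is small. Hence $k(\lambda)=k$, and $\mathsf Ee^{-R_k(T)}\ge\mathsf Ee^{-R_i(T)}$ for every $T$. By continuity in $\lambda$, these two expectations are equal for every $T$ whenever $\lambda_i=\lambda_k=\max_l\lambda_l$.

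2. *Reduction to three assets.* Choose three assets and give them growth rate zero. Give all the others growth rate $-m$, and let $m\to\infty$. For a fixed path $Y$, a maximizing schedule spends time $O(1/m)$ in the other assets. By compactness and continuity, $M_T$ converges to the benchmark formed from the three chosen assets alone.

Relabel these assets $1,2,3$ in their original order, and work from now on in this driftless market. By Step 1 and bounded convergence, $\mathsf Ee^{-R_i(T)}$ does not depend on $i$. Since $R_i(T)$ has the law of $\sqrt TR_i(1)$, uniqueness of Laplace transforms shows that the three variables $R_i(T)$ have the same law. In particular,

$$F(T)=\mathsf Ee^{R_i(T)}<\infty$$

does not depend on $i$. It remains to deduce that $d_{12}=d_{13}=d_{23}$.

3. *Growth of $F$.* Let $\bar d_i=\max_ld_{il}$, where $d_{ii}=0$. Since $R_i(T)\ge Y_T^l-Y_T^i$ for each $l$,

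$$F(T)\ge e^{\bar d_i^{\,2}T/2}.\tag{6.1}$$

For an upper bound, let $T\ge2$ be an integer. Classify the schedules by integers $1\le m_1\le m_2\le T$ such that $t_r\in[m_r-1,m_r]$ for $r=1,2$. Outside these one or two intervals, assets $1,2,3$ are held for

$$n_1=m_1-1,\qquad n_2=(m_2-m_1-1)^+,\qquad n_3=T-m_2$$

whole unit intervals. On an exceptional interval, the logarithmic gain relative to asset $i$ is at most the copy of $R_i(1)$ built from the increments on that interval. By independence of increments,

$$F(T)\le F(1)^2\sum_{m_1\le m_2}\exp\Big(\frac12\sum_{l=1}^3n_ld_{il}^2\Big).\tag{6.2}$$

Thus $F(T)\le CT^2e^{\bar d_i^{\,2}T/2}$. Together with (6.1), this shows that $\bar d_1=\bar d_2=\bar d_3$. Call the common value $\bar d$. At least two of $d_{12},d_{13},d_{23}$ are then equal to $\bar d$.

In (6.2), the triple $(n_1,n_2,n_3)$ determines $(m_1,m_2)$, and its sum is $T-1$ or $T-2$. If for some $i$ there is only one $l$ with $d_{il}=\bar d$, summing geometric series in the other two entries gives

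$$F(T)\le Ce^{\bar d^{\,2}T/2}.\tag{6.3}$$

4. *Equality of the third volatility.* Suppose that $d_{ij}=d_{il}=\bar d>d_{jl}$, where $\{i,j,l\}=\{1,2,3\}$ and $j<l$. Applying the last observation at index $j$ gives (6.3). On the other hand, schedules using only assets $j$ and $l$ give

$$R_i(T)\ge Y_T^l-Y_T^i+\max_{t\le T}(Y_t^j-Y_t^l).$$

Change measure with density $\exp(Y^l_T-Y^i_T-\bar d^{\,2}T/2)$. The process $Y^j-Y^l$ acquires drift

$$\operatorname{Cov}(Y^j_1-Y^l_1,\ Y^l_1-Y^i_1)=\tfrac12(d_{ij}^2-d_{jl}^2-d_{il}^2)=-\tfrac12d_{jl}^2.$$

Hence, for a standard real Brownian motion $B$,

$$e^{-\bar d^{\,2}T/2}F(T)\ge\mathsf E\max_{t\le T}\exp\big(d_{jl}B_t-d_{jl}^2t/2\big).$$

Since $d_{jl}>0$, the supremum of this martingale over all times exceeds $u\ge1$ with probability $1/u$. By monotone convergence, the right-hand side tends to infinity with $T$, contradicting (6.3).

Thus the three volatilities agree for every choice of three assets, and (1.3) follows. □

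REMARK 3 (*Scope of the converse*). When (1.3) fails, holding one asset may still be optimal for particular drifts or horizons. Theorem 3 excludes a rule that covers all drifts and is independent of the horizon. We do not determine the optimal strategy for a general covariance matrix.
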